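# Inference in Bayesian Networks with Division: An Exact Subtraction-Free Method Below the Treewidth Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— Some methods for exact inference only add and multiply nonnegative numbers, while others also divide them. We show that division can lower the exponent of the cost of inference. We consider Bayesian networks with a binary root for each vertex of a graph, an observed child for each edge, and arbitrary positive probability tables. Addition and multiplication alone are known to need $2^{tw+1}$ operations, where $tw$ is the treewidth. We prove that, for every sufficiently large constant $c$ and almost all $c$-regular graphs, $2^{(1-\eta)tw}$ additions, multiplications and divisions suffice, with $\eta=\Omega(\log^2 c/c)$. The computation is a fixed circuit with no subtraction and no comparison. It returns the exact probability of evidence, or the whole message over an interface containing up to a third of the roots. The result counts arithmetic operations, and its constants are far too large for practical use.**

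## I. Introduction

Xiang, Jensen and Chen [22] extended lazy propagation [16] to multiply sectioned Bayesian networks (MSBNs) in two ways. One method uses multiplication and marginalization only. The other also divides potentials, as does the junction tree method of [11]. In the worst case, each takes time exponential in the size of a largest cluster, and so in the treewidth. Their comparison leaves a basic question open: can division make exact inference substantially cheaper? In these methods it only removes information that would otherwise be counted twice.

Without subtraction and division, the treewidth bound is unconditional. It follows from the parse tree method of Jerrum and Snir [12], as developed by Komarath, Pandey and Rahul [13]. With subtraction, the bound can be beaten: Williams [21] evaluates pairwise models by fast matrix multiplication. Division lies between these cases.

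Fomin, Grigoriev and Koshevoy [6] showed that division gives an exponential saving for spanning tree polynomials. Their subtraction-free algorithm for undirected graphs was extended to regular matroids in [8]. These results rely on determinantal structure, which a network with unrestricted tables does not provide. Quotient nodes were added to probabilistic circuits in [18] to enlarge the class of representable distributions, and lower bounds for circuits with division are investigated in [10]. For optimization, circuits over $(\max,+,-)$ can simulate Boolean algorithms [20], and min-plus products have truly subcubic algorithms [2]. Such results recover the largest term of a sum, whereas exact inference needs every term.

We prove that division breaks the treewidth bound on typical sparse networks, with no assumption on the tables except positivity. The networks have $n$ binary roots, with observations on the edges of a $c$-regular graph, where $c$ is a large constant. For almost all such graphs, the number of operations on nonnegative numbers is

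$$\text{at least } 2^{\,n(1-O(\log c/c))} \text{ with } +,\times, \qquad \text{at most } 2^{\,n(1-\Omega(\log^2 c/c))} \text{ with } +,\times,/ .$$

The upper bound is the contribution of this paper. To our knowledge, it is the first subtraction-free method with a smaller exponent than the best junction tree on networks with unrestricted positive tables.

Several ingredients are borrowed. We use the matrix formulation of [21], the Littlewood–Offord inequality [5], and the selection schedules of Komlós and Greenberg [14]. Anticoncentration has been used to fix threshold gates under random restrictions, for instance in [4]. Our treatment of signed quantities is close to that of Hrubeš [9]. Binary arithmetic inside algebraic proofs appears in [1], and shifted copies of a digit extractor appear in [15]. The new step is to make the choice of computation depend on the tables, over an unbounded numerical range, while the circuit stays fixed and exact.

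Standard notions such as treewidth, junction trees and d-sepsets are used without definition; see [17], [22].

Section II defines the networks and circuits. Section III gives the lower bound without division. Section IV develops rules for certifying inequalities. Section V certifies, up to a small additive error, that a fast evaluation is nonnegative. Section VI removes the error and presents the inference method. Section VII compares the two bounds, and Section VIII concludes.

## II. Overview of Networks and Circuits

*Definition 1:* Let $G=(V,E)$ be a simple graph with $n$ vertices. The `pairwise network` over $G$ has a binary root $x_a$ for each $a\in V$, and a binary child of $x_a$ and $x_b$ for each edge $e=ab$. All children are observed. Denote this evidence by $o$, and the conditional probability of the observation at $e$ by $\theta_e(x_a,x_b)$. The `message` over $S\subseteq V$ is the table

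$$P(x_S,o)=\sum_{x_{V\setminus S}}\ \prod_{a\in V}P(x_a)\prod_{ab\in E}\theta_{ab}(x_a,x_b).$$

For $S=\emptyset$ this is the probability of evidence. For $|S|=1$ it is an unnormalized posterior marginal. If the network is a subnet of an MSBN with d-sepset $S$, it is the potential that the subnet induces on its interface.

*Definition 2:* A `subtraction-free circuit` has table entries and nonnegative rational constants as inputs, and binary gates $+$, $\times$ and $/$. No gate divides by the zero function. The circuit is `monotone` if it has no division gate. Its `size` is its number of gates. It `computes` a message if it outputs every entry exactly, for all strictly positive probability tables.

Each gate computes either zero or a rational function that is positive on positive inputs. The circuit may depend on $G$ and $S$, but not on the tables.

A positive $2\times2$ table is the product of a constant, a function of $x_a$, a function of $x_b$, and $w^{x_ax_b}$, where $w$ is its cross ratio. Hence, after $O(n+|E|)$ multiplications and divisions, the message is a computed factor times

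$$Z(x_S)=\sum_{x_{V\setminus S}}\ \prod_{a\in V}t_a^{x_a}\prod_{ab\in E}w_{ab}^{x_ax_b}, \tag{1}$$

where all $t_a$ and $w_e$ are positive. The upper bound will be proved for (1).

## III. Inference without Division

Both results of this section are standard. We include proofs in order to cover normalized tables and to fix the constants.

*Proposition 1:* Let $G$ have minimum degree at least two and treewidth $tw$. Every monotone circuit that computes a message of its pairwise network has at least $2^{tw+1}$ multiplication gates.

*Proof:* Add the entries of the message, and set every root probability to $1/2$. Each gate is then a polynomial in the entries $\theta_e(x_a,x_b)$. By induction, its homogeneous part of lowest degree has nonnegative coefficients. These parts are computed by a monotone circuit with no more multiplications: replace each input $1-\theta$ by $1$, and at each sum keep the nonzero operands of least degree. The output $2^{-n}\sum_x\prod_e\theta_e(x_e)$ is homogeneous, so it is unchanged.

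For each $x$, fix a parse tree that produces its monomial. A product of two nonconstant factors in this tree divides $E$ into three parts: the edges of either factor, and the remaining edges. Its *bag* is the set of vertices incident with at least two parts. These bags form a tree decomposition of $G$, so one has at least $tw+1$ vertices. Charge $x$ to the corresponding gate.

Suppose the same gate occurs in the parse tree of $x'$. Exchanging any of the three parts between the trees again gives a monomial of the output. Hence the parts have the same edge sets in both trees, and $x,x'$ agree on the bag. Each gate is therefore charged at most $2^{n-tw-1}$ times. □

*Proposition 2:* Fix a sufficiently large $c$. With probability tending to one, a uniformly random $c$-regular graph on $n$ vertices has $o(n)$ vertices on 4-cycles and satisfies $tw\ge n-15n\ln c/c-4$.

*Proof:* Use the configuration model. For fixed $c$, it is simple with probability bounded away from zero, and its expected number of 4-cycles is bounded [3]. Put $m=\lceil5n\ln c/c\rceil$. Two fixed disjoint $m$-sets have no edge between them with probability at most $(1-m/n)^{cm/2}\le c^{-2.5m}$. There are at most $(en/m)^{2m}\le c^{2m}$ such pairs. So, with probability tending to one, every pair is joined by an edge.

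The connected sets of size at least $m$ then touch pairwise. By the bramble lemma [17], any family of pairwise touching connected sets is met by a set $X$ of at most $tw+1$ vertices. Thus every component of $G-X$ has fewer than $m$ vertices. If $n-|X|\ge3m$, these components can be grouped into two sets of size at least $m$ with no edge between them. Hence $tw+1>n-3m$. □

## IV. Certified Inequalities

To compute $Z$ without subtraction is to exhibit, in a particular form, that $Z$ is positive. We build a single growing circuit and describe it through inequalities.

*Definition 3:* For rational functions $f$ and $g$, write $f\preceq g$ if $g-f$ is zero or is computed by a gate of the circuit. The inequality is then `certified`, and its `cost` is the number of gates added to obtain it. Write $|f|\preceq g$ for $-g\preceq f\preceq g$.

The functions $f$ and $g$ need not themselves be computed, and identities between rational functions may be used freely. For example, $z\preceq1+z^2$ for an input $z$, because $1-z+z^2=(1+z^3)/(1+z)$. Our goal is to certify $Z(x_S)\succeq0$.

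Throughout, "polynomial" means polynomial in $n$ for fixed $c$. The letter $K$ denotes a rational constant between $1$ and $2^{\mathrm{poly}(n)}$, which may increase from line to line.

### A. Basic Rules

**(R1)** At constant cost, certified inequalities can be added, chained, and multiplied or divided by a nonzero computed function. Thus inequalities between positive computed functions can also be multiplied together or inverted. The terms of a sum of computed functions are certified to be at most the sum, at constant cost per term, by prefix and suffix sums.

**(R2)** If $|f|\preceq B$ and $|g|\preceq C$, then $|f\pm g|\preceq B+C$ and $|fg|\preceq BC$, at constant cost. For the product, use
$$2(BC-fg)=(B-f)(C+g)+(B+f)(C-g)$$
and the same identity with $-g$.

**(R3)** If $f,g\succeq0$, $g\ne0$ and $f^N\preceq g^N$, then $f\preceq g$ at cost $O(N)$. Divide $g^N-f^N$ by $\sum_{i<N}f^ig^{N-1-i}$.

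**(R4)** If $z\succeq0$ and $D$ is a power of two, then $z\preceq1+z^D$ at cost $O(1+\log D)$. Indeed, $Q=\prod_{2^i<D}(1+z^{2^i})$ satisfies $Q\succeq1$ and $(1+z^D-z)Q=1+z^D(Q-1)$.

In a fixed number of variables, boundedness is enough for a certificate. This is a familiar kind of fact in the theory of positive polynomials; compare [7].

*Proposition 3:* Let $f$ and $g\ne0$ be subtraction-free functions, with $f/g$ bounded on positive inputs. Then $f\preceq Cg$ for a constant $C$. Both $C$ and the cost depend only on $f$ and $g$.

*Proof:* Write $f/g=P/Q$ with nonnegative coefficients. Each exponent vector $\alpha$ of $P$ lies in the convex hull of those of $Q$. Otherwise, a separating vector $v$ makes $P/Q$ unbounded along $x_i=e^{sv_i}$. Hence $N\alpha$ is a sum of $N$ exponent vectors of $Q$, for some $N\ge1$. For large $C'$, the polynomial $(C'Q)^N-x^{N\alpha}$ has nonnegative coefficients, and (R3) gives $x^\alpha\preceq C'Q$. Sum over the terms of $P$ and multiply by $g/Q$. □

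### B. Defects

The next notion lets us combine several imperfect lower bounds on one quantity.

*Definition 4:* A function $X$ has `defect` $\xi\succeq0$ if $X\succeq Q(1-\xi)$ for some nonzero computed function $Q$.

A defect may be replaced by any certified upper bound on it. If $X$ has defect $1$, then $X\succeq0$.

*Proposition 4:* The following hold at cost linear in the number of indices $i$.

1) If all $X_i$ have defect $\xi$, then so does $\sum_iM_iX_i$ for nonzero computed $M_i$.
2) If $X$ has each defect $\xi_i$, and $\omega_i\succeq0$ satisfy $\sum_i\omega_i\succeq1$, then $X$ has defect $\sum_i\omega_i\xi_i$.

*Proof:* For the first part, take $Q=\sum_iM_iQ_i$. For the second, multiply $X\succeq Q_i(1-\xi_i)$ by $\omega_i/Q_i$ and add. This gives $X\sum_i\omega_i/Q_i\succeq1-\sum_i\omega_i\xi_i$. □

## V. Fast Evaluation with Additive Error

A *table system* $p$ on a set $F$ of $f\le n$ binary variables is a list of $O(n)$ tables $p_\alpha$, each over at most two variables. It is *bounded* if every entry is certified to lie in $[0,1]$. Put

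$$\Phi(p)=\sum_{x_F}\prod_\alpha p_\alpha(x_\alpha).$$

For a bounded system, direct summation certifies $\Phi(p)\succeq0$ at cost $2^fn^{O(1)}$. We call a cost *fast* if it is at most $7^{f/3}n^{O(1)}$. This section certifies $\Phi(p)\succeq-\varepsilon$ at fast cost.

### A. Signed Evaluation

Following [21], split $F$ into three nearly equal parts, and assign each table to a pair of parts containing its variables. Then $\Phi$ is the trace of a product of three matrices of order at most $2^{\lceil f/3\rceil}$. Their entries are products of table entries. Strassen's algorithm [19] multiplies matrices of order $2^j$ with $O(7^j)$ operations, using one layer of products between linear maps of depth $O(j)$.

This gives a circuit over $+,-,\times$ for $\Phi$, which we call the *signed circuit*. It has fast size, polynomial depth and polynomial formal degree. Here the constant $1$ counts as an input of degree one.

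*Proposition 5:* Let $p,p'$ be bounded systems with the same scopes, and suppose $|p-p'|\preceq d$ entrywise. Then $|\Phi(p)|\preceq K$ and $|\Phi(p)-\Phi(p')|\preceq Kd$, at fast cost.

*Proof:* For a gate $g$ of the signed circuit, let $D_g$ be its formal degree. Let $B_g\le2^{O(n)}$ be its value when all table entries are $1$ and subtractions are replaced by additions. Use (R2) and $gh-g'h'=(g-g')h+g'(h-h')$ to certify, gate by gate, that $|g(p)|,|g(p')|\preceq B_g$ and $|g(p)-g(p')|\preceq D_gB_gd$. □

### B. Tables Given by Digits

A negative sum has a negative term, which can be found by binary search. We carry out this argument inside the circuit, using functions that are nearly Boolean. Write $d(b)=b(1-b)$.

*Proposition 6:* Let $b_1,b_2,\dots$ be polynomially many functions certified to lie in $[0,1]$, and let $\Delta=\sum_id(b_i)$. Let $p$ be a bounded system and $C\le2^{\mathrm{poly}(n)}$ a positive integer. Suppose that $C$ times each entry is given by a $(+,-,\times)$-circuit in $1$ and the $b_i$, of polynomial size and formal degree. Then $\Phi(p)\succeq-K\Delta$ at fast cost. The constant $K$ does not depend on the functions $b_i$.

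*Proof:* Multiply every table by $C$. This only rescales $\Phi$ and the constants below.

Call $b$ a *digit* if $0\preceq b\preceq1$ and $d(b)\preceq K\Delta$. Consider the multilinear extension $u$ of a Boolean function of at most three arguments, applied to digits. Both $u$ and $1-u$ are sums of products of those digits and their complements. Each term of $u(1-u)$ contains $d(b)$ for one of the arguments $b$. Therefore $u$ is a digit, with $K$ increased by a constant factor. Boolean circuits of polynomial depth may thus be evaluated on digits.

A *numeral* of length $W$ is a sum $\sum_{i<W}2^iu_i$ with digits $u_i$. For a full adder, the identity
$$u+u'+u''=\mathrm{sum}+2\,\mathrm{carry}$$
holds exactly, since both sides are multilinear and agree on Boolean arguments. The extension of AND is the product. Hence the schoolbook circuits turn two numerals into numerals exactly equal to their sum and product. Represent a signed quantity as a difference of two numerals. We can then evaluate the table entries and the signed circuit in this representation. All lengths are polynomial, because depth and formal degree are polynomial.

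Number the variables $x_1,\dots,x_f$. For a digit $\lambda$, write $\lambda(1)=\lambda$ and $\lambda(0)=1-\lambda$. We choose digits $\lambda_1,\dots,\lambda_f$ in turn and put

$$\phi_i=\sum_x\ \prod_{l\le i}\lambda_l(x_l)\prod_\alpha p_\alpha(x_\alpha).$$

Let $X_0$ and $X_1$ be the parts of $\phi_{i-1}$ with $x_i=0$ and $x_i=1$. Each is the value of a table system. Evaluate them to write $X_0-X_1=Y-Y'$, with numerals $Y,Y'$ of length $W$. Add $Y$ to the digitwise complement of $Y'$, and let $\lambda_i$ be the final carry:

$$Y+(2^W-1-Y')=Y''+2^W\lambda_i,\qquad0\preceq Y''\preceq2^W-1 .$$

Then $-2^W(1-\lambda_i)\preceq X_0-X_1\preceq2^W\lambda_i$. Consequently,

$$\phi_{i-1}-2\phi_i=\lambda_i(X_0-X_1)-(1-\lambda_i)(X_0-X_1)\succeq-2^{W+1}d(\lambda_i).$$

The $f$ rounds have polynomial total depth. Hence $\Phi(p)=\phi_0\succeq2^f\phi_f-K\Delta$.

It remains to show $\phi_f\succeq-K\Delta$. Let $\lambda(x_\alpha)$ be the product of the $\lambda_l(x_l)$ over the scope of $p_\alpha$. Put $\bar p_\alpha=\sum_{x_\alpha}\lambda(x_\alpha)p_\alpha(x_\alpha)\succeq0$. In $\phi_f$, replace the tables by the constant tables $\bar p_\alpha$, one at a time. One replacement decreases the value by

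$$\sum_{x_\alpha}\ \sum_{x'_\alpha\ne x_\alpha}\lambda(x_\alpha)\lambda(x'_\alpha)\,[\,p_\alpha(x_\alpha)-p_\alpha(x'_\alpha)\,]\,H(x_\alpha),$$

where $H(x_\alpha)$ is the value of a table system on the other variables. Proposition 5 gives $|H(x_\alpha)|\preceq K$. Each product $\lambda(x_\alpha)\lambda(x'_\alpha)$ contains some $d(\lambda_l)$. By (R2), the change is certified to be at most $K\Delta$ in absolute value. The final value is $\prod_\alpha\bar p_\alpha\succeq0$.

The signed circuit has been used polynomially many times, with polynomial cost per gate. □

### C. Rounding

A continuous function cannot round every real number to nearly Boolean digits. We therefore make several roundings with shifted thresholds, and certify that they cannot all fail.

Algorithm 1 has integer parameters $L,M,D$ and small rational parameters $\tau,\zeta$. It rounds one entry $u$ in $2M+1$ ways.

*Algorithm 1—RoundEntry:*

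(1) Set $z_0=2u-1$.

(2) For $i=0,\dots,L-1$ and $j=0,\dots,2M$, set
$$v_i=\frac{2+z_i}{2-z_i},\qquad s_{ij}=\zeta^{2j}v_i^D,\qquad b_{ij}=\frac{s_{ij}}{1+s_{ij}},\qquad z_{i+1}=\frac{3(2b_{i0}-1)z_i-1}{2}.$$

(3) For each $j$, set $\hat z_{Lj}=0$ and $\hat z_{ij}=(2b_{ij}-1)(2\hat z_{i+1,j}+1)/3$ for $i=L-1,\dots,0$. The $j$th rounding is $\hat u_j=(1+\hat z_{0j})/2$.

A signed quantity $z$ is held in the circuit through the computed functions $1+z$ and $1-z$. The proof below supplies them.

*Proposition 7:* For every bounded system $p$ and rational $\varepsilon\ge2^{-\mathrm{poly}(n)}$, we can certify $\Phi(p)\succeq-\varepsilon$ at fast cost.

*Proof:* Apply RoundEntry to every entry. Take $\tau\le1/12$ and $\zeta\le1/2$. Let $M$ be $L$ times the number of entries. Let $D$ be the least power of two with $(1+\tau)^{1-D}\le\tau\zeta^{4M}$.

First, every rounding is accurate. Assume $|z_i|\preceq1$, and drop the index $i$. Applying (R4) to $v/(1+\tau)$ and to $v^{-1}/(1+\tau)$ gives
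$$v-1\preceq\tau(1+s_j),\qquad v^{-1}-1\preceq\tau(1+s_j^{-1}).$$
Since $v-1=2z/(2-z)$ and $v^{-1}-1=-2z/(2+z)$, we obtain

$$(1-b_j)z\preceq2\tau,\qquad b_jz\succeq-2\tau. \tag{2}$$

Thus $-4\tau\preceq(2b_0-1)z\preceq1$, which gives $|z_{i+1}|\preceq1$. Also, (2) gives $|b_j(1-b_{j'})z|\preceq2\tau$ for all $j,j'$. The identity
$$1-(2b_0-1)(2b_j-1)=2b_0(1-b_j)+2b_j(1-b_0)$$
then yields
$$|z_i-(2b_{ij}-1)(2z_{i+1}+1)/3|\preceq8\tau .$$
By backward induction, $|\hat z_{ij}|\preceq1$ and $|z_0-\hat z_{0j}|\preceq24\tau+(2/3)^L$.

Let $\hat p_j$ be the bounded system of $j$th roundings. Choose $L$ and $\log(1/\tau)$ polynomially large, so that Proposition 5 gives $|\Phi(p)-\Phi(\hat p_j)|\preceq\varepsilon/2$. Proposition 6 applies to $\hat p_j$ with $C=2\cdot3^L$. Hence

$$\Phi(p)+\varepsilon/2+K\Delta_j\succeq0, \tag{3}$$

where $\Delta_j$ sums the $M$ terms $d(b_{ij})$ over all entries and positions. Here $K$ is independent of $\zeta$ and $D$.

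Next, we combine the roundings. Write $\psi(s)=s/(1+s)$. For $b=\psi(s)$,

$$\frac{d(b)}{\zeta+d(b)}=\frac{s}{\zeta+(1+2\zeta)s+\zeta s^2}\preceq\frac{2(1-\zeta^2)s}{\zeta+(1+\zeta^2)s+\zeta s^2}=2[\psi(s/\zeta)-\psi(s\zeta)].$$

As $s_{i,j+1}=\zeta^2s_{ij}$, the sum over $j$ telescopes and is certified to be at most $2$. Moreover, by (R1), $\Delta_j/(\zeta+\Delta_j)$ is at most the sum of its $M$ corresponding terms $d/(\zeta+d)$. So the weights $\omega_j=\zeta/(\zeta+\Delta_j)$ satisfy
$$\sum_j\omega_j\succeq(2M+1)-2M=1,\qquad\omega_j\Delta_j\preceq\zeta .$$
Multiply (3) by $\omega_j$, add, and divide by $\sum_j\omega_j$. This gives $\Phi(p)+\varepsilon/2+K(2M+1)\zeta\succeq0$. Choose $\zeta$ to make the last term at most $\varepsilon/2$. Both $\log(1/\zeta)$ and $\log D$ are polynomial, so the cost is fast. □

## VI. Inference with Division

Proposition 7 alone does not compute a probability. After the tables are scaled into $[0,1]$, the value $\Phi(p)$ can be arbitrarily smaller than any fixed $\varepsilon$.

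We first describe the remedy informally. Condition on all roots outside a small set $A$. A typical vertex of $A$ then has so strong a preference for one state that its neighbors inside $A$ cannot overturn it. If almost all of $A$ behaves this way, we condition on the few exceptions. What remains is comparable with an explicit product, and Proposition 7 suffices. The assignments that leave many vertices undecided are exponentially rare, so they can be summed directly. Which assignments these are depends on the tables. We therefore let all assignments share a small number of direct summations, through rational weights.

In this section, $G$ is $c$-regular for a sufficiently large constant $c$, and $n$ is large. Let $V_0$ be the set of vertices outside $S$ that lie on no 4-cycle. We assume $|V_0|\ge n/2$. Set

$$\delta=10^{-3},\quad\ell=\lfloor\delta\log_2c\rfloor,\quad\rho=\frac{\ln c}{4c},\quad k=\lceil\ln^3c\rceil,\quad R=\lfloor\sqrt c/2\rfloor .$$

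### A. Layouts

*Definition 5:* A `layout` is a set $A\subseteq V_0$ with a label from $\{1,\dots,\ell\}$ on each of its vertices. An edge $ab$ at $a\in A$ is `inner` if $b\in A$. It is `private` if $b\notin A$ and no other neighbor of $b$ has the label of $a$. The `type` of $a$ is the pair consisting of its inner and private edge sets.

A type `fits` an ordering $\sigma$ of the edges at $a$ if it has at most $k$ inner edges, and at least $R$ private edges precede all its inner edges. A type is `usable` if it fits some ordering.

The ordering will represent decreasing strength of interaction.

*Proposition 8:* There are $n^2$ layouts $A_j$, each of size at least $\ell\rho n/4$, with the following property. For every $a\in V_0$ and every ordering $\sigma$ at $a$, the type of $a$ fits $\sigma$ in all but a fraction $\delta/2$ of the layouts containing $a$.

*Proof:* Independently give each vertex of $V_0$ each label with probability $\rho$, and otherwise leave it out. Condition on the label of $a$. Let $N_\sigma$ consist of its first $\lceil c^{3/4}\rceil$ neighbors under $\sigma$.

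The probability that $N_\sigma$ meets $A$ is at most $|N_\sigma|\ell\rho$. The probability of more than $k$ inner edges is at most $c\ell\rho/k$. Both tend to zero as $c$ grows.

For $b\in N_\sigma$, consider the event that no neighbor of $b$ except $a$ has the label of $a$. Its probability is at least $(1-\rho)^{c-1}=(1-o(1))c^{-1/4}$. These events are independent because no 4-cycle contains $a$. By Chebyshev's inequality, at least $R$ of them occur with probability tending to one.

Thus, for large $c$, the type fails to fit with probability at most $\delta/4$. Take $n^2$ independent layouts. Chernoff's bound and a union bound over the layouts and the at most $n\,c!$ pairs $(a,\sigma)$ give the claim. □

### B. Local Upper and Lower Bounds

Fix a layout $A$ and an assignment $y$ to $V\setminus A$. For $a\in A$, let $k_a$ be the number of inner edges at $a$. Define

$$h_a=t_a\prod_{ab\in E,\ b\notin A}w_{ab}^{y_b},\qquad\pi_a(x)=\frac{h_a^x}{1+h_a},\qquad\Lambda_a=1+\sum_{e\ni a\text{ inner}}(w_e+w_e^{-1}),$$

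$$r_a(x)=1+\Lambda_a\pi_a(1-x),\qquad\Gamma_a^\pm=\sum_{x\in\{0,1\}}\pi_a(x)r_a(x)^{\pm k_a},\qquad\Gamma_a=\Gamma_a^+/\Gamma_a^- .$$

We have $\Gamma_a\succeq1$. This ratio measures how undecided $a$ is. It depends only on the type of $a$, on $t_a$ and the $c$ incident weights, and on the values of $y$ at neighbors of $a$. Write $\Gamma_F=\prod_{a\in F}\Gamma_a$.

With $J_e(x)=w_e^{x_ax_b}$ for $e=ab$, put
$$Z_y=\sum_{x_A}\ \prod_{a\in A}\pi_a(x_a)\prod_{e\text{ inner}}J_e(x).$$
Since $S$ is disjoint from $A$, each $Z(x_S)$ is a sum of the $Z_y$ with $y$ extending $x_S$. The coefficients are positive and computable at polynomial cost.

*Proposition 9:* Let $F\subseteq A$. For each assignment $x'$ to $A\setminus F$ and each inner edge $e$, one can construct a bounded system $p^{x',e}(y)$ on $F$ at polynomial cost. Its scopes do not depend on $y$. If $\vartheta\succeq0$ and $\Phi(p^{x',e}(y))\succeq-\vartheta$ for all $x',e$, then $Z_y$ has defect $|E|\,\vartheta\,\Gamma_F$. This takes polynomial further cost per $x'$.

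*Proof:* Fix $x'$, and regard $J_e$ as a table over $e\cap F$. Let $\bar J_e$ be its average under the product $\pi$ of the $\pi_a$, $a\in e\cap F$. Let $r_e(x)=\prod_{a\in e\cap F}r_a(x_a)$. We claim

$$\bar J_e\preceq r_e(x)J_e(x),\qquad J_e(x)\preceq r_e(x)\bar J_e. \tag{4}$$

This is trivial if $e\cap F$ is empty. Otherwise, the ratio of any two entries of $J_e$ is certified to be at most $\Lambda_a$, for either endpoint $a$. Hence also $J_e(x)\preceq\Lambda_a\bar J_e$. Group the assignments $x''\ne x$ by the first endpoint $a$ at which they differ from $x$. That group has $\pi$-weight at most $\pi_a(1-x_a)$. Split both $\bar J_e=\sum\pi(x'')J_e(x'')$ and $J_e(x)=\sum\pi(x'')J_e(x)$ in this way. Their common term $\pi(x)J_e(x)$ is at most both $J_e(x)$ and $\bar J_e$. This proves (4).

Define
$$u_a=\pi_ar_a^{k_a}/\Gamma_a^+,\qquad q_e=J_e/(r_e\bar J_e),\qquad q_e^-=r_e^{-2}.$$
Then $0\preceq u_a\preceq1$, and (4) gives $0\preceq q_e^-\preceq q_e\preceq1$. The contribution of $x'$ to $Z_y$ is a positive computed multiple of $\Phi(u,q)$. The system $(u,q^-)$ factors over vertices, and

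$$\Phi(u,q^-)=\prod_{a\in F}\Gamma_a^-/\Gamma_a^+=1/\Gamma_F .$$

Order the inner edges. Let $p^{x',e}(y)$ consist of the $u_a$, the tables $q^-$ before $e$, the table $q_e-q_e^-$, and the tables $q$ after $e$. Telescoping gives

$$\Phi(u,q)=1/\Gamma_F+\sum_e\Phi(p^{x',e}(y))\succeq(1-|E|\vartheta\Gamma_F)/\Gamma_F .$$

Now sum over $x'$ by Proposition 4. □

### C. Assigning Items to Slots

We need to place a few exceptional items in a few slots without knowing which items are exceptional. Inequalities written with $\le$ are ordinary numerical inequalities.

*Proposition 10:* Let $1\le L_0<L$. For some $L'=O(L_0\log(2L/L_0))$, there are subtraction-free functions $\alpha(s,z)$ and $\beta(z,s)$ of $X_1,\dots,X_L$, indexed by slots $s\le L'$ and items $z\le L$, such that
$$\sum_z\alpha(s,z)=\sum_s\beta(z,s)=1 .$$
Furthermore, put $\mathrm{err}(z)=\sum_s\beta(z,s)(1-\alpha(s,z))$. Whenever at most $L_0$ of the positive numbers $X_z$ exceed $C\ge1$, we have $X_z\,\mathrm{err}(z)\le2LC$ for every $z$.

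*Proof:* By [14], there are sets $D_1,\dots,D_{L'}$ of items with the following property. Start with any set of at most $L_0$ *active* items. At step $s$, if $D_s$ contains exactly one active item, deactivate it. Then no item remains active at the end.

For completeness, use phases $m=L_0,\lfloor L_0/2\rfloor,\dots,1$. Each consists of $O(m\log(2L/m))$ random sets of density $1/m$. While the number of active items lies in $(m/2,m]$, a step succeeds with probability at least $1/(2e)$. Chernoff's bound and a union bound over at most $(eL/m)^m$ starting sets give a phase that always leaves at most $m/2$ active items.

Set $W_z^{(0)}=X_z^{L'}$. For $s=1,\dots,L'$, define
$$\alpha(s,z)\propto1+[z\in D_s]\,W_z^{(s-1)},\qquad W_z^{(s)}=W_z^{(s-1)}(1-\alpha(s,z)).$$
The complement $1-\alpha(s,z)$ is computed as a sum over the other items.

Let the items with $X_z>C$ be active. We claim that, after step $s$, every inactive item has $W_z^{(s)}\le(2L)^sC^{L'}$. The values never increase, so only a newly deactivated item $z$ needs attention. All other members of $D_s$ were inactive. Therefore $W_z^{(s)}\le L+L(2L)^{s-1}C^{L'}$, which proves the claim.

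At the end, the geometric mean of the numbers $1-\alpha(s,z)$ over $s$ is at most $2LC/X_z$. Take $\beta(z,s)\propto1/(1-\alpha(s,z))$. Then $\mathrm{err}(z)$ is their harmonic mean, which is no larger. □

We apply this to a vertex $a$ with a usable type $\chi$, writing $\Gamma_\chi$ for the corresponding $\Gamma_a$. The items are the $L$ assignments $z$ to its private neighbors. A separate copy of the construction is used for each assignment to its other neighbors outside $A$. Take $L_0=\lfloor2kL/\sqrt R\rfloor$. For large $c$, we have $1\le L_0<L$ and

$$L'\le c^{-1/6}L. \tag{5}$$

Let $N$ be the least power of two with $N\ge2n$. Let $\hat\Gamma_\chi$ be $\Gamma_\chi$ evaluated at $t_a^N$ and the $w_e^N$ in place of $t_a$ and the $w_e$. We take the values of $\hat\Gamma_\chi$ as the $X_z$, and write $\mathrm{err}_\chi(y)$ for the resulting error.

*Proposition 11:* For each $a\in V_0$, there are computed weights $\mu_a(\sigma)$ summing to one over the orderings at $a$. For each usable type $\chi$ at $a$, there is a computed function $\Psi_\chi$, independent of $y$. At polynomial cost, they satisfy

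1) $\mathrm{err}_\chi(y)\preceq K\Psi_\chi\Gamma_\chi(y)^{-2n}$ for all $y$;
2) $\mu_a(\sigma)\Psi_\chi\preceq K$ whenever $\chi$ fits $\sigma$.

*Proof:* Write $C_c$ for constants depending only on $c$. Define
$$\Psi_\chi=\sum_y\hat\Gamma_\chi(y)\,\mathrm{err}_\chi(y),$$
where the sum ranges over assignments to the neighbors of $a$ outside $A$.

For a fixed polynomial $P$ with nonnegative coefficients, $P(x)^2$ and $P(x^2)$ are both within constant factors of the square of its largest monomial. By Proposition 3, $\Gamma_\chi(t,w)^2\preceq C_c\Gamma_\chi(t^2,w^2)$. Iteration gives $\Gamma_\chi^N\preceq C_c^N\hat\Gamma_\chi$. Since $\Gamma_\chi\succeq1$, the first assertion follows.

For the second, regard the $N$th powers as new independent variables, again denoted by $t_a,w_e$. Suppose $\sigma$ lists the edges by nonincreasing $|\ln w_e|$, and $\chi$ fits $\sigma$. Let $\lambda$ be the largest $|\ln w_e|$ on an inner edge, or zero if there is none. By Cauchy–Schwarz and the binomial expansion,

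$$\Gamma_\chi\le(\Gamma_a^+)^2\le\bigl(1+2^{k+1}\Lambda_a^k\,\pi_a(0)\pi_a(1)\bigr)^2 .$$

Here $\Lambda_a\le(2k+1)e^\lambda$ and $\pi_a(0)\pi_a(1)\le e^{-|\ln h_a|}$. Thus $\Gamma_\chi\le C_c$ unless $|\ln h_a|<k\lambda$.

If $\lambda=0$, there are no exceptions. Otherwise, use Erdős's inequality [5]: among the subset sums of $R$ reals of absolute value at least $\lambda$, at most $\binom R{\lfloor R/2\rfloor}\le2^R/\sqrt R$ lie in a half-open interval of length $\lambda$. At least $R$ private edges have $|\ln w_e|\ge\lambda$. So, for each assignment to the nonprivate neighbors outside $A$, at most $2kL/\sqrt R$ items are exceptions. Proposition 10 gives $\Psi_\chi\le C_c$.

For every ordering, put
$$\Psi_\sigma=1+\sum_{\chi\text{ fits }\sigma}\Psi_\chi,\qquad H=\Bigl(\sum_\sigma\Psi_\sigma^{-1}\Bigr)^{-1}.$$
Some ordering sorts the edges at every positive input, so $H$ is bounded. It is a fixed function of $c+1$ variables, and Proposition 3 gives $H\preceq C_c$. Take $\mu_a(\sigma)=H/\Psi_\sigma$, and substitute the $N$th powers back. □

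### D. Sharing Direct Summations

Let $T=\{a_1,\dots,a_u\}\subseteq A$ consist of vertices with usable types and the same label. Write $y=(y_0,z_1,\dots,z_u)$, where $z_i$ assigns the private neighbors of $a_i$. By Definition 5, these sets of neighbors are disjoint, and no private neighbor of $a_i$ is adjacent to another member of $T$. Hence the matrices $\alpha_i,\beta_i$ of $a_i$ depend on $y$ only through $y_0$. Its error $\mathrm{err}_i$ depends only on $y_0$ and $z_i$.

*Algorithm 2—ShareSummation:* Let $p(y)$ be bounded systems on $F$ with common scopes. For each $y_0$, do the following:

(1) Set $p_0(z_1,\dots,z_u)=p(y)$.

(2) For $i=1,\dots,u$, replace the $i$th item index by a slot index, entrywise:
$$p_i(s_{\le i},z_{>i})=\sum_{z_i}\alpha_i(s_i,z_i)\,p_{i-1}(s_{<i},z_i,z_{>i}).$$

(3) Compute $\Phi(p_u(s_1,\dots,s_u))$ by direct summation for each tuple of slots.

*Proposition 12:* After ShareSummation, we can certify
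$$\Phi(p(y))\succeq-K\sum_{i=1}^u\mathrm{err}_i(y)$$
for all $y$. The total cost, including the algorithm, is at most

$$2^{n-|A|}\bigl(7^{f/3}+c^{-|T|/6}2^f\bigr)n^{O(1)}. \tag{6}$$

*Proof:* All systems $p_i$ are bounded, being convex combinations of bounded systems. We show $\Phi(p_i)\succeq-K\sum_{l>i}\mathrm{err}_l$ by backward induction, with $K$ from Proposition 5. Step (3) gives the case $i=u$.

Entrywise, $|p_i(s_{\le i},z_{>i})-p_{i-1}(s_{<i},z_i,z_{>i})|\preceq1-\alpha_i(s_i,z_i)$. By Proposition 5, for every slot $s_i$,

$$\Phi(p_{i-1}(s_{<i},z_i,z_{>i}))\succeq-K(1-\alpha_i(s_i,z_i))-K\sum_{l>i}\mathrm{err}_l .$$

Averaging with weights $\beta_i(z_i,s_i)$ completes the induction.

By (5), each layer has at most $2^{n-|A|}$ systems, and the last has at most $c^{-|T|/6}2^{n-|A|}$. Each system needs at most $2^c$ applications of Proposition 5. □

### E. The Inference Method and Its Soundness

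For $a\in A_j$, let $\gamma_{aj}$ be the sum of $\mu_a(\sigma)$ over the orderings fitted by the type of $a$ in layout $j$. Its complement is the sum over the other orderings. For $B\subseteq A_j$ with $|B|\le\delta|A_j|$, define

$$\omega(j,B)=|A_j|\prod_{a\in B}(1-\gamma_{aj})\prod_{a\in A_j\setminus B}\gamma_{aj}.$$

Discard pairs whose weight is identically zero. In each remaining pair, every vertex of $A_j\setminus B$ has a usable type. Let $\Psi_{jB}$ be one plus the sum of their functions $\Psi_\chi$.

*Proposition 13:* We can certify $\sum_{j,B}\omega(j,B)\succeq1$ and $\omega(j,B)\Psi_{jB}\preceq K$, at polynomial cost per pair.

*Proof:* The second assertion follows from Proposition 11, since $\omega(j,B)\preceq n$ and $\omega(j,B)\preceq n\gamma_{aj}$ for $a\in A_j\setminus B$.

For the first, let $e_i$ be the coefficient of $X^i$ in $\prod_{a\in A_j}(\gamma_{aj}+(1-\gamma_{aj})X)$. These coefficients are computed at polynomial cost. They satisfy $\sum_ie_i=1$ and $\sum_iie_i=\sum_a(1-\gamma_{aj})$. Comparing the multipliers of each $e_i$ certifies Markov's inequality:

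$$\sum_B\omega(j,B)\succeq|A_j|-\delta^{-1}\sum_{a\in A_j}(1-\gamma_{aj}).$$

Comparing the multipliers of each $\mu_a(\sigma)$, Proposition 8 gives
$$\sum_{j:\,a\in A_j}(1-\gamma_{aj})\preceq(\delta/2)\,|\{j:a\in A_j\}|.$$
Summation yields $\sum_{j,B}\omega(j,B)\succeq\frac12\sum_j|A_j|\ge1$. □

Algorithm 3 assembles the circuit. Its constant $\varepsilon$ is fixed in the proof of Theorem 1.

*Algorithm 3—ComputeMessage:* For each remaining pair $(j,B)$, write $A=A_j$ and perform steps (1) and (2).

(1) For each $U\subseteq A\setminus B$ of size $\lceil\delta|A|\rceil$, put $F=A\setminus(B\cup U)$, and let $T$ be a largest subset of $U$ with one label. For each assignment $x'$ to $B\cup U$ and each inner edge $e$:

 (a) Construct $p^{x',e}(y)$ for all $y$.

 (b) Apply Proposition 7 to each of these systems, with error $\varepsilon^2$.

 (c) Run ShareSummation on them relative to $T$, and apply Proposition 12.

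(2) For each $y$, combine the resulting defects of $Z_y$ with weights $\omega_U(y)\propto\prod_{a\in U}\Gamma_a(y)^f$ summing to one. Here $f=|F|$ is the same for all $U$. Sum over $y$ to obtain a defect of each $Z(x_S)$.

Finally, for each $x_S$, combine these defects with the weights $\omega(j,B)$.

*Theorem 1:* Under the assumptions of this section, for a suitable $\varepsilon=2^{-\mathrm{poly}(n)}$, ComputeMessage produces a subtraction-free circuit that computes every $Z(x_S)$ exactly on all positive inputs.

*Proof:* The constants $K$ in this proof are independent of $\varepsilon$. Fix $j,B,U,y$, and put $\Theta=\sum_{a\in T}\Gamma_a^{-n}$. Steps (b) and (c), with Proposition 11, give
$$\Phi(p^{x',e}(y))\succeq-\varepsilon^2,\qquad\Phi(p^{x',e}(y))\succeq-K\Psi_{jB}\Theta^2 .$$
Average them with weights $\Theta/(\Theta+\varepsilon)$ and $\varepsilon/(\Theta+\varepsilon)$, respectively. We obtain
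$$\Phi(p^{x',e}(y))\succeq-\varepsilon\Theta(1+K\Psi_{jB}).$$
By Proposition 9, $Z_y$ has defect $\xi_U=\varepsilon K\Psi_{jB}\Theta\Gamma_F$.

The weight $\omega_U$ controls the factor $\Gamma_F$. For $a\in U$ and $b\in F$, exchanging $a$ and $b$ gives
$$\omega_U\Gamma_b^f=\omega_{(U\setminus\{a\})\cup\{b\}}\Gamma_a^f\preceq\Gamma_a^f .$$
Multiply over the $f$ vertices $b\in F$ and apply (R3). This gives $\omega_U\Gamma_F\preceq\Gamma_a^f\preceq\Gamma_a^n$ for every $a\in U$. Hence
$$\omega_U\Theta\Gamma_F\preceq|T|\le n .$$

There are at most $2^n$ sets $U$. By Proposition 4, $Z_y$ therefore has defect $\varepsilon K\Psi_{jB}$. This defect is independent of $y$, so each $Z(x_S)$ has it too.

There are at most $n^22^n$ pairs $(j,B)$. Propositions 4 and 13 now show that $Z(x_S)$ has defect $\varepsilon K$. Choose $\varepsilon\le1/K$. Then $Z(x_S)\succeq0$. By Definition 3, a gate of the circuit computes the rational function $Z(x_S)$ itself. □

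### F. Complexity Analysis

*Theorem 2:* There are absolute constants $c_0$ and $\kappa>0$ with the following property. Fix $c\ge c_0$. Let $G$ be a $c$-regular graph on $n$ vertices, and let $S\subseteq V$. Suppose that at least $n/2$ vertices lie outside $S$ and on no 4-cycle. Then the message over $S$ has a subtraction-free circuit of size at most

$$2^{\,n(1-\kappa\ln^2c/c)}\,n^{O(1)} .$$

The polynomial factor may depend on $c$.

*Proof:* We may assume that $n$ is large, since the polynomial factor covers the remaining cases. Fix a layout and put $m=|A|$. Let $H_2$ denote binary entropy. There are at most $2^{2H_2(\delta)m}n^{O(1)}$ choices of $(B,U)$, and $2H_2(\delta)<0.023$.

For each choice there are $2^{m-f}$ assignments $x'$. For each $x'$, the cost of step (1) is bounded by (6). The remaining certificates cost a polynomial amount per tuple $(j,B,U,x',y)$, so they are covered by the same bound. The cost for the layout is thus at most

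$$2^{\,n+0.023m}\Bigl[(7^{1/3}/2)^f+c^{-|T|/6}\Bigr]n^{O(1)} .$$

We have $7^{1/3}/2<2^{-0.064}$ and $f\ge0.998m-1$. Also $|T|\ge\delta m/\ell\ge m/\log_2c$, so $c^{-|T|/6}\le2^{-m/6}$. The cost is therefore at most $2^{n-0.04m}n^{O(1)}$.

By Proposition 8, there are $n^2$ layouts, and $m\ge\ell\rho n/4=\Omega(n\ln^2c/c)$ in each. Exactness follows from Theorem 1 and (1). □

## VII. Comparison with Division-Free Inference

A junction tree on a random regular graph saves only $O(n\log c/c)$ in the exponent over enumeration. Theorem 2 saves a factor of order $\log c$ more.

*Theorem 3:* Fix a sufficiently large $c$, and put $\eta=\kappa\ln^2c/(2c)$. With probability tending to one as $n\to\infty$ with $cn$ even, a uniformly random $c$-regular graph on $n$ vertices has the following property. For every $S$ with $|S|\le n/3$, the message over $S$ in its pairwise network

1) needs at least $2^{tw+1}$ gates in every monotone circuit; and
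2) is computed exactly, for all strictly positive tables, by a subtraction-free circuit with at most $2^{(1-\eta)tw}$ gates.

*Proof:* The first assertion is Proposition 1. By Proposition 2, the hypothesis of Theorem 2 holds for every such $S$. This gives a circuit of size $2^{n(1-2\eta)+O(\log n)}$. Choose $c$ so large that $15\ln c/c\le\eta/2$. Proposition 2 then gives $(1-\eta)tw\ge n(1-3\eta/2)-4$, which exceeds the exponent of the circuit for large $n$. □

The lower bound covers every triangulation and every schedule of multiplications and marginalizations that is chosen independently of the numerical tables. In particular, it covers lazy propagation and the direction-dependent junction forests of [22]. The usual junction tree methods with division do not escape the bound either, since they fill a table over at least $tw+1$ variables.

The upper bound also transfers to most probable explanations. The constructed circuit is an identity in independent positive table entries. Raise every entry to a power $s$, take $s$th roots of all gate values, and let $s\to\infty$. Sums become maxima and positive constants become one. The result is a circuit of the same size over $\max$, $\times$ and $/$ for the max-product message.

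## VIII. Conclusion

Division can reduce the cost of exact inference by a factor exponential in the treewidth. For binary pairwise networks on almost all regular graphs of large constant degree, one subtraction-free circuit computes an entire message, for all positive tables, with a smaller exponent than any monotone circuit. The saving requires no determinism, parameter sharing or causal independence in the tables. The treewidth lower bound for addition and multiplication therefore fails once division is allowed.

The result is a separation and is not a practical algorithm. The required degree is enormous, $\eta$ is tiny, and we have counted exact arithmetic operations without bounding memory or bit complexity. We have not shown that division helps on every graph. It remains open whether it gives an exponential saving on complete graphs or grids, and whether the exponent can be reduced by an unbounded factor.
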